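\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sinc}{\operatorname{sinc}}

\title{Logarithmic Oversampling Suffices, and Can Be Necessary, for Almost Sure Stabilization under Control-linear Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast a linear system with control-linear noise must be sampled for its trajectories to be stabilized at every noise intensity. Let $n$ be the dimension, $h$ the sum of the real parts of the eigenvalues in the closed right half-plane, and $\omega$ the largest frequency among them. For every stabilizable plant, a rate of order $h+\omega\log n$ allows almost sure stabilization by linear feedback. Neither term can be reduced in the worst case, even by nonlinear feedback. The main example is a large single-input bank of weakly unstable oscillators with random frequencies in $[0,1]$. At rates between $1$ and $c\log n$, its noise tolerance under arbitrary feedback and in the almost sure sense is asymptotically the same as under linear feedback and in the mean-square sense. At rates above $C\log n$, the almost sure tolerance is infinite.
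\end{abstract}

\section{Introduction}\label{sec:intro}
The subject of this paper is the It\^o system
\begin{equation}\label{eq:system}
dx_t = Ax_t\,dt + Bu(t)(dt+\sigma\,dw_t),
\end{equation}
with state $x_t\in\R^n$, input $u(t)\in\R^m$, noise intensity $\sigma>0$, and a scalar Wiener process~$w_t$. The controller sees the state only at the instants $k\tau$, $k\in\N_0$, but may shape the input freely between them. We call $1/\tau$ the sampling rate.

Cheng and Chen~\cite{CC} proved that~\eqref{eq:system} can be stabilized in mean square by linear feedback exactly when a Riccati-type map has a fixed point, and they asked for the fundamental limit on the sampling rate. Their criterion extends that of Willems and Willems~\cite{WW} for continuous measurements. For an exponentially unstable plant, both criteria fail once $\sigma$ is large, and then no sampling rate is enough.

A diverging second moment does not, however, prevent the trajectories from converging, and noise can even be the cause of convergence~\cite{ACW,Mao94}. Mao~\cite{Mao16} showed that this effect survives fast sampling when the noise feedback acts on the entire state; see~\cite{Sun} for a recent high-probability result for nonlinear systems. Exact limits are known in dimension one. Ranade and Sahai~\cite{RS} found them for discrete-time systems with a random input gain, together with a converse for all causal controllers. Wen, Mao, Liu, and Zhou~\cite{Wen} found the exact sampling thresholds for a scalar system with held Brownian feedback. Related impossibility results concern second moments of vector systems~\cite{ACR} or scalar systems with noisy observations~\cite{DPRZ}. None of these works determines how the sampling rate needed for pathwise stabilization depends on the dimension. This leads to the following question.
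\begin{description}
\item[Question:] {\it If nonlinear feedback is allowed and only almost sure convergence is required, how fast must one sample in order to go beyond the mean-square criterion?}
\end{description}

We answer it, up to absolute constants, in the worst case over plants of given dimension, instability, and bandwidth, provided the dimension is large and the instability is not too small. We also answer it for each controllable single-input plant with positive real eigenvalues. The worst-case rate is not bounded in terms of the time scales of the plant: it exceeds the Nyquist rate by a factor of order $\log n$. Below that rate, there are plants for which the criterion of~\cite{CC} is asymptotically necessary even for convergence with positive probability.

\section{Main Results}\label{sec:main}
We first specify the control laws. Let $w$ be a Wiener process with respect to a filtration $(\cF_t)$, and let $I_k:=[k\tau,(k+1)\tau)$. A {\it sampled law} is an input $u$ such that each restriction $u|_{I_k}$ is an $\cF_{k\tau}$-measurable element of $\mathrm L^2(I_k,\R^m)$. Such a law may be nonlinear, randomized, and dependent on the whole past, and it need not have any finite moment. The {\it linear laws} of~\cite{CC} are the special case
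\begin{equation}\label{eq:linear}
u(t)=K(t-k\tau)x_{k\tau}\quad\mbox{for } t\in I_k,\qquad K\in\mathrm L^2([0,\tau),\R^{m\times n}).
\end{equation}

\begin{definition}
System~\eqref{eq:system} is {\bf mean-square stabilizable} if some linear law gives $\bE\|x_t\|^2\to0$ for all $x_0$. It is {\bf almost surely stabilizable} if, for every $x_0$, some sampled law gives $x_t\to0$ almost surely. It is {\bf strongly unstabilizable} if, for every $x_0\neq0$ and every sampled law,
$$\liminf_{k\to\infty}\frac1k\log\|x_{k\tau}\|>0\quad\mbox{almost surely}.$$
\end{definition}

Let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of $A$, with multiplicity, and set
$$h:=\sum_{\re\lambda_j\ge0}\re\lambda_j,\qquad \omega:=\max_{\re\lambda_j\ge0}|\im\lambda_j|,$$
where an empty maximum is $0$. Throughout, $c$ and $C$ are positive absolute constants whose values may change from one occurrence to the next.

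\subsection{A sufficient sampling rate}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following holds. Let $(A,B)$ be stabilizable and let
$$1/\tau\ \ge\ C\,(h+\omega\log n).$$
Then, for every $\sigma>0$, there is a linear law~\eqref{eq:linear} under which, for every $x_0$, $\bE\|x_t\|^{3/4}$ decays exponentially and $x_t\to0$ exponentially fast almost surely.
\end{theorem}

The rate does not depend on $\sigma$, on $B$, or on the conditioning of $A$. The gain consists of short pulses, so that the stabilization is done by the noise.

\subsection{Lower bounds}
The next theorem is the main result. For even $n$, draw $\omega_1,\ldots,\omega_{n/2}$ independently and uniformly from $[0,1]$, and let
\begin{equation}\label{eq:bank}
A:=\frac hnI+J,\qquad J:=\bigoplus_{j=1}^{n/2}\begin{bmatrix}0&-\omega_j\\ \omega_j&0\end{bmatrix},\qquad B=b:=\sqrt{2/n}\,(1,0,\ldots,1,0)^\top.
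\end{equation}
The parameter $h>0$ agrees with the quantity $h$ defined above, and $\omega\le1$.

\begin{theorem}\label{thm:bank}
There are absolute constants $c,C$ such that the following holds for every $\epsilon\in(0,1)$ and every even $n\ge n_0(\epsilon)$. With probability at least $1-C/n$ over the frequencies, the plant~\eqref{eq:bank} has both properties below for all $h\in[\exp(-n^{0.001}),\,n^{-5}]$:
\begin{enumerate}
\item If $2\sigma^2h\le1-\epsilon$ and $1/\tau\ge1$, then~\eqref{eq:system} is mean-square stabilizable.
\item If $2\sigma^2h\ge1+\epsilon$ and $1/\tau\le c\log n$, then~\eqref{eq:system} is strongly unstabilizable.
\end{enumerate}
\end{theorem}

Thus, for $1\le1/\tau\le c\log n$, the supremum of the tolerable $\sigma^2$ is $(1+o(1))/(2h)$ in both the mean-square and the almost sure sense. By Theorem~\ref{thm:upper}, the almost sure value becomes infinite when $1/\tau\ge C\log n$.

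For real spectra, the term $h$ is necessary plant by plant.

\begin{theorem}\label{thm:real}
There is an absolute constant $c$ such that the following holds. Let $(A,b)$ be a controllable single-input pair whose eigenvalues are real and positive. If $2\sigma^2h\ge1$ and $1/\tau\le ch$, then~\eqref{eq:system} is strongly unstabilizable.
\end{theorem}

These plants have $\omega=0$. Hence, whenever $2\sigma^2h\ge1$, their minimal rate for almost sure stabilization lies between $ch$ and $Ch$.

\subsection{The worst-case sampling rate}
Consider the stabilizable pairs of dimension at most $n$ with $h\le\bar h$ and $\omega\le\bar\omega$. Let $\mathsf r(n,\bar h,\bar\omega)$ be the infimum of the rates at which each of them is almost surely stabilizable for every $\sigma>0$.

\begin{corollary}
For all sufficiently large even $n$, all $\bar\omega>0$, and all $\bar h\ge\bar\omega\exp(-n^{0.001})$,
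$$c\,(\bar h+\bar\omega\log n)\ \le\ \mathsf r(n,\bar h,\bar\omega)\ \le\ C\,(\bar h+\bar\omega\log n).$$
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} gives the upper bound, and Theorem~\ref{thm:real} gives $\mathsf r\ge c\bar h$. A change of the time unit replaces $(A,\sigma^2,\tau)$ by $(\bar\omega A,\sigma^2/\bar\omega,\tau/\bar\omega)$, so Theorem~\ref{thm:bank} with $\epsilon=1/2$ gives $\mathsf r\ge c\bar\omega\log n$.
\end{proof}

\begin{remark}
We have not optimized the constants or the exponents, and the value of $n_0(\epsilon)$ given by the proof is very large. For complex spectra, the bound of Theorem~\ref{thm:upper} is shown to be sharp in the worst case, not for each plant.
\end{remark}

\section{Analysis and Proofs}\label{sec:proofs}
The proofs are arranged in four parts:
\begin{enumerate}
\item Subsection~\ref{ssec:upper} proves Theorem~\ref{thm:upper}. It combines the reflection of unstable poles, familiar from minimum-energy control~\cite{BMF}, with a fractional-moment estimate of the kind used in~\cite{KP,Mao16}.
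\item Subsection~\ref{ssec:peaks} shows that, when a suitable test function exists, no law can return the state to the origin after an isolated peak of the input.
\item Subsection~\ref{ssec:real} deduces Theorem~\ref{thm:real}. Its test function comes from a contour integral of Newman~\cite{Newman}.
\item Subsection~\ref{ssec:bank} proves Theorem~\ref{thm:bank}. There the absence of peaks forces the input to be spread over many intervals. For such inputs, the mean-square energy balance holds along individual trajectories.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{ssec:upper}
The dimension enters only through the following lemma.

\begin{lemma}\label{lem:poles}
There is an absolute constant $c_1>0$ with the following property. Suppose that $\re\lambda_j\ge0$ for all $j$ and that $\tau(h+\omega\log n)\le c_1\delta$, where $0<\delta\le1/2$. Let $p(z):=\det(zI-e^{A\tau})$. Then there is a real monic polynomial $q$ of degree $n-1$, with all roots in the open unit disk, such that for $|z|\ge1$,
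$$\frac{p(z)}{q(z)}=z-\sum_{k\ge1}t_kz^{1-k},\qquad\mbox{with}\quad\sum_{k\ge1}|t_k|^{3/4}\le1+C\delta^{1/4}.$$
\end{lemma}

\begin{proof}
Let $\mu_j:=e^{\lambda_j\tau}$, $\ell:=2+\lceil\log_2n\rceil$, and $r:=\delta/(48\ell)$. Order the eigenvalues by increasing real part, keeping conjugate pairs adjacent. Then $\re\lambda_j\le h/(n-j+1)$, and $n-j+1\ge c\ell$ for $j\le\min\{n,\ell+8\}$. Hence, if $c_1$ is small,
$$|\im\lambda_j|\tau\le r\ \mbox{ for all }j,\qquad |\mu_j-1|\le r\ \mbox{ for }j\le\min\{n,\ell+8\}.$$
If $n\ge\ell+8$, split the indices into three consecutive groups without separating any conjugate pair. The first group has $6$ or $7$ members, the second has $\ell$ or $\ell+1$, and the third has the rest. If $n<\ell+8$, then $n\le13$, and we put all indices in the first group. For $j=2,\ldots,n$, let $q_j$ equal
$$1-\delta,\qquad (1-\delta/\ell)/\bar\mu_j,\qquad\mbox{or}\qquad(1-\delta/n)/\bar\mu_j$$
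according as $j$ is in the first, second, or third group. The polynomial $q(z):=\prod_{j\ge2}(z-q_j)$ is real, and $\sum_{j\ge2}|\mu_j-q_j|\le C\delta$. Write
$$\Phi:=\frac pq=(z-\mu_1)\prod_{j\ge2}\Psi_j,\qquad \Psi_j(z):=\frac{z-\mu_j}{z-q_j}=1+\frac{q_j-\mu_j}{z-q_j}.$$

Let $|z|=1$ and $d:=|z-1|$. For $|\zeta|\le1$ and $0\le t\le1$,
$$|z-t\zeta|^2-t|z-\zeta|^2=(1-t)(1-t|\zeta|^2)\ge0.$$
This gives $|\Psi_j|\le\min\{2,(d+r)/\delta\}$ in the first group. Since $|z-\mu_j|=|\mu_j||z-1/\bar\mu_j|$, it gives $|\Psi_j|\le|\mu_j|(1-\delta/\ell)^{-1/2}$ in the second group and $|\Psi_j|\le|\mu_j|(1-\delta/n)^{-1/2}$ in the third. Every subproduct of the $\Psi_j$ is therefore bounded by $C$. The same inequality, with $t=|q_j|\ge1/4$, gives $|z-q_j|\ge d/4$ whenever $d\ge2r$.

Let $D:=\min_j|z-q_j|$, and let $\Pi$ be the largest modulus of a subproduct that omits at most two factors. By the product rule,
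$$|\Phi''|\le C\,\Pi\left[(d+r)\Big(\frac{\delta}{D^3}+\frac{\delta^2}{D^4}\Big)+\frac{\delta}{D^2}\right].$$
For $d\ge\delta$, this is at most $C\delta/d^2$. For $d\le\delta$, it is at most $C/\delta$, as three cases show:
\begin{itemize}
\item If there is only one group, then $D\ge\delta$.
\item If there are three groups and $d\ge2r$, then $D\ge d/4$. At least three factors of the first group remain, so $\Pi\le C(d/\delta)^3$.
\item If there are three groups and $d<2r$, then $D\ge\delta/n$. Each factor of the second group has modulus at most $3r\ell/\delta=1/16$, so $\Pi\le C\,16^{2-\ell}\le Cn^{-4}$.
\end{itemize}
Consequently $\oint|\Phi''||dz|\le C$, and so $|t_k|\le C/k^2$ for $k\ge2$.

We also have $|\Phi-(z-1)|\le C\delta$ on the circle. This is immediate for $d\le\delta$. For $d\ge\delta$, it follows from $|\prod\Psi_j-1|\le C\sum|\Psi_j-1|\le C\delta/d$. Thus $|t_1-1|\le C\delta$ and $|t_k|\le C\min\{\delta,k^{-2}\}$ for $k\ge2$. Splitting the sum at $k=\delta^{-1/2}$ completes the proof.
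\end{proof}

Let $Z,Z_0,Z_1,\ldots$ be independent standard Gaussian variables. As $\gamma\to0$, we have $\bE|1+\gamma Z|^{3/4}=1-\frac3{32}\gamma^2+o(\gamma^2)$. We can therefore fix $\gamma>0$ with $\varrho:=\bE|1+\gamma Z|^{3/4}<1$, and then fix $\delta$ so that Lemma~\ref{lem:poles} gives $\varrho\sum|t_k|^{3/4}<1$. Both choices are absolute. We prove the theorem with $C=1/(c_1\delta)$.

Suppose first that $B=b$ is a single column, that $(A,b)$ is controllable, and that $\re\lambda_j\ge0$ for all $j$. Let $F:=e^{A\tau}$. Since $\omega\tau<\pi$, the matrix $A$ is a polynomial in $F$, so $(F,b)$ is controllable. Hence there is a real row vector $g$ with $g(zI-F)^{-1}b=q(z)/p(z)$; in particular, $gb=1$. Let $F_0:=F-Fbg$. From $1+g(zI-F)^{-1}Fb=zq/p$ we obtain
$$\det(zI-F_0)=zq(z),\qquad g(zI-F_0)^{-1}Fb=1-\frac{p(z)}{zq(z)}.$$
Thus $F_0$ is Schur stable and $gF_0^{k-1}Fb=t_k$.

Consider the auxiliary recursion $\hat x_{k+1}=F(I+\gamma Z_kbg)\hat x_k$. It satisfies
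\begin{equation}\label{eq:aux}
\hat x_k=F_0^k\hat x_0+\sum_{j=1}^kF_0^{j-1}Fb\,(1+\gamma Z_{k-j})\,g\hat x_{k-j}.
\end{equation}
The function $|\cdot|^{3/4}$ is subadditive and $Z_k$ is independent of $\hat x_k$. So $e_k:=\bE|g\hat x_k|^{3/4}$ obeys
$$e_k\le|gF_0^k\hat x_0|^{3/4}+\varrho\sum_{j=1}^k|t_j|^{3/4}e_{k-j}.$$
Taking partial sums shows that $\sum e_k<\infty$, and then~\eqref{eq:aux} gives $\sum\bE\|\hat x_k\|^{3/4}<\infty$ for every $\hat x_0$. It follows that, for some $N$, the $N$-step transition matrix $T_N$ satisfies $\bE\|T_N\|^{3/4}<1$.

Now apply to~\eqref{eq:system} the gain $K(s):=\gamma\sigma^{-1}\Delta^{-1/2}\mathbf 1_{[0,\Delta]}(s)\,g$, where $0<\Delta<\tau$. The one-period transition matrices are independent copies of
$$F\Big(I+\frac{\gamma}{\sqrt\Delta}\int_0^\Delta e^{-As}bg\,(\sigma^{-1}ds+dw_s)\Big).$$
As $\Delta\to0$, the mean-square distance from this matrix to $F(I+\gamma\Delta^{-1/2}w_\Delta\,bg)$ tends to zero. Hence $\bE\|T_N\|^{3/4}<1$ remains true for small $\Delta$. By independence and submultiplicativity, $\bE\|T_k\|^{3/4}$ then decays exponentially in $k$.

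For a general stabilizable pair with columns $b_1,\ldots,b_m$, let $X_0$ be the stable subspace of $A$ and let $X_i:=X_{i-1}+\operatorname{span}\{A^jb_i:j\ge0\}$, so that $X_m=\R^n$. Each nonzero quotient $X_i/X_{i-1}$, with input $b_i$, is of the type just treated. In coordinates adapted to this flag, let $u_i$ be the above feedback of the $i$th block. The transition matrices are then block triangular and have finite moments. Each block of $T_k$ is a sum of $O(k^m)$ products of independent factors, namely at most $m$ off-diagonal blocks separated by runs of diagonal blocks. So $\bE\|T_k\|^{3/4}$ again decays exponentially.

Finally, Doob's inequality bounds $\bE\sup_{t\in I_k}\|x_t\|^{3/4}$ by a fixed multiple of $\bE\|x_{k\tau}\|^{3/4}$. The Borel--Cantelli lemma gives almost sure exponential convergence. \hfill\qed

\subsection{Peaks of the input}\label{ssec:peaks}
From now on $B=b$ is a single column and $u$ is an arbitrary sampled law. We write
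$$\beta:=\sigma^{-1},\quad v:=\sigma u,\quad d\eta_t:=v(t)(\beta\,dt+dw_t),\quad \nu_k:=\|v\|_{\mathrm L^2(I_k)},\quad\chi:=1+\beta\sqrt\tau,$$
so that $dx_t=Ax_t\,dt+b\,d\eta_t$. Conditioning on $\cF_{k\tau}$ is denoted by $\bP_k$ and $\bE_k$. We begin with a Gaussian small-ball bound, which is a version of~\cite[Lemma~3.7]{RS}.

\begin{lemma}\label{lem:smallball}
Let $X_0\in\R$ and $g\in\mathrm L^2(I_k)$ be $\cF_{k\tau}$-measurable. Set $X:=X_0+\int_{I_k}g\,(\beta\,dt+dw_t)$ and $s:=\max\{|X_0|,\|g\|_2\}$. On $\{s>0\}$, for every $\delta>0$,
$$\bP_k(|X|\le\delta s)\le C\chi\delta\qquad\mbox{and}\qquad\bE_k[(s/|X|)^{1/2}]\le C\chi^{1/2}.$$
\end{lemma}

\begin{proof}
The case $g=0$ is trivial. Otherwise $X$ is conditionally Gaussian, with standard deviation $\|g\|_2$ and mean within $\chi\|g\|_2$ of $X_0$. If $|X_0|\le2\chi\|g\|_2$, its density is at most $1/\|g\|_2\le2\chi/s$. If not, its mean has modulus at least $s/2$. A Gaussian density is at most the reciprocal of the distance to the mean, so the density is then at most $4/s$ on $[-s/4,s/4]$. This proves the first bound, and integrating it gives the second.
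\end{proof}

The next lemma bounds the input in terms of the final state. It applies when some functional of the state responds strongly to the present input and weakly to the input two or more periods later.

\begin{lemma}\label{lem:peaks}
There is an absolute constant $c_0\in(0,1]$ with the following property. Let $f(t):=\xi^\top e^{-At}b$ satisfy $f\ge1/2$ on $I_0$. Let $\varphi$ be a deterministic function with $|\varphi|\le\alpha_j$ on $I_j$ for $j\ge2$, where $\alpha_j>0$ and
$$\chi\sum_{j\ge2}\alpha_j^{1/4}\le c_0.$$
Let $S\in\{1,\ldots,N\}$ be a stopping time for $(\cF_{k\tau})$, suppose that $v=0$ from time $S\tau$ on, and set
\begin{equation}\label{eq:residual}
\cE:=\max_{k<S}\Big|\xi^\top e^{-A(S-k)\tau}x_{S\tau}-\int_{(k+2)\tau}^\infty(f-\varphi)(t-k\tau)\,d\eta_t\Big|.
\end{equation}
Then there are random variables $\Xi_k$, $k<N$, such that $\nu_k\le\Xi_k\cE$ and $\bE_k[\Xi_k^{1/4}]\le C\chi$.
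\end{lemma}

\begin{proof}
Define
$$Y_k:=\xi^\top x_{k\tau}+\int_{I_k\cup I_{k+1}}f(t-k\tau)\,d\eta_t,\qquad G_k:=\frac{\nu_k}{|Y_k|},$$
with $G_k:=0$ if $\nu_k=0$. On $I_k$, the function $f(\cdot-k\tau)v$ has norm at least $\nu_k/2$. Applying Lemma~\ref{lem:smallball} on $I_{k+1}$ and then on $I_k$ gives $\bE_k[G_k^{1/2}]\le C\chi$. For $j\ge2$, let
$$Z_{k,j}:=\frac1{\alpha_j\nu_{k+j}}\Big|\int_{I_{k+j}}\varphi(t-k\tau)\,d\eta_t\Big|,$$
with value $0$ if $\nu_{k+j}=0$. Then $\bE_{k+j}[Z_{k,j}]\le\chi$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:ZG}
\bE_{k+j}[(Z_{k,j}G_{k+j})^{1/4}]\le C\chi.
\end{equation}

For $k<S$, variation of constants gives
$$\xi^\top e^{-A(S-k)\tau}x_{S\tau}=Y_k+\int_{(k+2)\tau}^\infty f(t-k\tau)\,d\eta_t.$$
Hence $\nu_k\le G_k(\cE+\sum_{j\ge2}\alpha_jZ_{k,j}\nu_{k+j})$, and this holds trivially for $k\ge S$ as well. By backward induction, $\nu_k\le G_kH_k\cE$, where
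$$H_k:=1+\sum_{2\le j<N-k}\alpha_jZ_{k,j}G_{k+j}H_{k+j}.$$
We claim that $\bE_{k+2}[H_k^{1/4}]\le2$, again by backward induction. The product $Z_{k,j}G_{k+j}$ is $\cF_{(k+j+2)\tau}$-measurable. So subadditivity, the induction hypothesis, and~\eqref{eq:ZG} yield
$$\bE_{k+2}[H_k^{1/4}]\le1+2C\chi\sum_{j\ge2}\alpha_j^{1/4}\le2$$
when $c_0$ is small. Since $G_k$ is $\cF_{(k+2)\tau}$-measurable, $\Xi_k:=G_kH_k$ has the required moment.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:real}}\label{ssec:real}
For any $\gamma$, the process $e^{-\gamma t}x_t$ solves~\eqref{eq:system} with matrix $A-\gamma I$ and sampled law $e^{-\gamma t}u(t)$. Take $\gamma$ to be half the smallest eigenvalue, which reduces $h$ by a factor of at most $2$. It then suffices to show that
\begin{equation}\label{eq:nonneg}
\liminf_{N\to\infty}N^{-1}\log\|x_{N\tau}\|\ge0\quad\mbox{almost surely}
\end{equation}
whenever the eigenvalues are positive, $\beta^2\le4h$, and $h\tau$ exceeds a large absolute constant. In this case $\chi\le3\sqrt{h\tau}$.

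Following~\cite{Newman}, let
$$\Psi(s):=\prod_{j=1}^n\frac{s+\lambda_j}{s-\lambda_j},\qquad g(t):=\frac1{2\pi i}\oint_{|s-h|=h}e^{-st}s^9\,\Psi(s)\,ds.$$
On the contour, $|s|^2=2h\re s$, so $|s\pm\lambda_j|^2=|s|^2(1\pm\lambda_j/h)+\lambda_j^2$. Each factor of $\Psi$ therefore has its largest modulus at $s=2h$, and
$$|\Psi(s)|\le\prod_j\frac{1+\lambda_j/(2h)}{1-\lambda_j/(2h)}\le\prod_j3^{\lambda_j/h}=3.$$
For $t>0$, we obtain $|g(t)|\le C\oint|s|^9e^{-t|s|^2/(2h)}|ds|\le C(h/t)^5$. At infinity,
$$\Psi(s)=\exp\Big(2\sum_{k\ \mathrm{odd}}\frac{\sum_j\lambda_j^k}{k\,s^k}\Big)=:\sum_{k\ge0}\psi_ks^{-k},\qquad\mbox{so}\quad\psi_k\ge\frac{(2h)^k}{k!}.$$
The contour encloses all poles, so $g(t)=\sum_{k\ge0}\psi_{10+k}(-t)^k/k!\ge\psi_{10}$ for $t\le0$.

Let $f(t):=g(t-\tau)/\psi_{10}$. By the residue theorem and controllability, $f(t)=\xi^\top e^{-At}b$ for some $\xi\in\R^n$. Moreover, $f\ge1$ on $I_0$ and $|f|\le C(h\tau j)^{-5}$ on $I_j$ for $j\ge2$. Since $\chi(h\tau)^{-5/4}$ is small, Lemma~\ref{lem:peaks} applies with $\varphi=f$ and $S=N$, after the input is switched off at time $N\tau$. Here $\cE\le C_A\|x_{N\tau}\|$, with $C_A:=\|\xi\|\sup_{t\ge0}\|e^{-At}\|$. By Markov's inequality,
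$$\bP\big(\nu_k>N^8C_A\|x_{N\tau}\|\big)\le C\chi N^{-2}\qquad\mbox{for }k<N.$$
The Borel--Cantelli lemma gives~\eqref{eq:nonneg} on the event that some $\nu_k$ is positive. On its complement, $x_t=e^{At}x_0$ and~\eqref{eq:nonneg} is clear. \hfill\qed

\subsection{Proof of Theorem~\ref{thm:bank}}\label{ssec:bank}
Fix $\epsilon$ and let $n$ be large. All $o(1)$ terms refer to $n\to\infty$ and are uniform in the law and in the other parameters. Set
$$a:=h/n,\qquad L:=n^{1/200},\qquad R:=e^L,\qquad N:=\lceil R^{1/10}\rceil,\qquad M:=n^{1/4}.$$
Note that $\|e^{-At}\|=e^{-at}\le1$ for $t\ge0$.

\subsubsection{The plant, and proof of item~1}
Let $\kappa(t):=b^\top e^{-Jt}b=\frac2n\sum_j\cos\omega_jt$. Its expectation is $\sinc t:=(\sin t)/t$. By Hoeffding's inequality, for each $t$, the two differ by more than $\frac12n^{-0.49}$ with probability at most $2\exp(-n^{0.02}/16)$. Both functions are $1$-Lipschitz, so we can take a union bound over a grid of mesh $1/n$. With probability at least $1-C/n$, it follows that
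\begin{equation}\label{eq:kappa}
|\kappa(t)-\sinc t|\le n^{-0.49}\qquad\mbox{for }|t|\le2R,
\end{equation}
and also that the $n$ numbers $\pm\omega_j$ are at mutual distance at least $n^{-3}$. We fix frequencies with these two properties. From here on, probabilities refer only to the controlled system.

Define
$$P:=2h\int_0^\infty e^{-At}bb^\top e^{-A^\top t}dt,\qquad\mbox{so that}\quad AP+PA^\top=2h\,bb^\top.$$
In a unitary eigenbasis of $J$, every coordinate of $b$ has modulus $n^{-1/2}$. In this basis the diagonal entries of $P$ equal $1$, and the others have modulus at most $2hn^2$. Thus, for $0<h\le n^{-5}$,
\begin{equation}\label{eq:P}
\|P-I\|\le2n^{-2}.
\end{equation}
In particular, $(A,b)$ is controllable.

To prove item~1, let $W:=P^{-1}$ and $K(s):=-2h\,b^\top e^{-A^\top s}W$. On the first period, the mean of the state is $\bar x(s)=Pe^{-A^\top s}Wx_0$, and $\frac d{ds}(\bar x^\top W\bar x)=-u(s)^2/(2h)$. Adding the variance given by the It\^o isometry, we obtain
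$$\bE[x_\tau^\top Wx_\tau]\le x_0^\top Wx_0-\Big(\frac1{2h}-\sigma^2e^{2a\tau}\|W\|\Big)\int_0^\tau u(s)^2ds.$$
Under the hypotheses of item~1, the factor in parentheses is positive. The integral is a positive definite form in $x_0$, by controllability. Hence the second moment decays exponentially. \hfill\qed

\subsubsection{A band-limited test function}
Fix an absolute constant $\Lambda\ge100$ such that $\alpha_j:=(100/(\Lambda j))^5$ satisfies $2\sum_{j\ge2}\alpha_j^{1/4}\le c_0$. Let $\tau_0:=200\Lambda/\log n$. We will prove item~2 for all $\tau\ge\tau_0$. A sampled law with period $\tau$ is also a sampled law with period $\tau/i$, for any positive integer $i$. So we may assume that
\begin{equation}\label{eq:tau}
\tau_0\le\tau\le2\tau_0.
\end{equation}
The factor $\log n$ in the theorem comes from the next lemma. Its construction is a variant of the Chebyshev antenna pattern of van der Maas~\cite{vdM}.

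\begin{lemma}\label{lem:test}
Assume~\eqref{eq:tau} and $0<h\le n^{-5}$. There are a vector $\xi$ with $\|\xi\|\le n^{0.01}$ and a function $\varphi$ with $|\varphi|\le\alpha_j$ on $I_j$, $j\ge2$, such that $f(t):=\xi^\top e^{-At}b$ satisfies $f\ge1/2$ on $I_0$ and $|f-\varphi|\le n^{-0.4}$ on $[0,R]$.
\end{lemma}

\begin{proof}
Let $\rho:=\Lambda/\tau\le(\log n)/200$, and define
$$\varphi_0(t):=\Big(\sinc\frac{\sqrt{s(s+2\rho)}}{10}\Big)^{10},\qquad s:=t-\tau.$$
Since $\sinc$ is even, $\varphi_0$ is entire, and its exponential type is at most $1$. For $-2\rho\le s\le0$ the argument of $\sinc$ is imaginary, so $1\le\varphi_0\le e^\rho$. This range includes $t\in I_0$. For other real $s$,
$$|\varphi_0(t)|\le\min\Big\{1,\Big(\frac{100}{s(s+2\rho)}\Big)^5\Big\}.$$
Therefore $|\varphi_0|\le\alpha_j$ on $I_j$ for $j\ge2$, and $\|\varphi_0\|_1\le2\rho e^\rho+C\le n^{0.01}$.

By the Paley--Wiener theorem, the Fourier transform of $\varphi_0$ is supported in $[-1,1]$, so $\varphi_0=\pi^{-1}\varphi_0*\sinc$. Let $\xi:=\pi^{-1}\int_\R\varphi_0(r)e^{-Jr}b\,dr$. Then $\|\xi\|\le n^{0.01}$ and $\xi^\top e^{-Jt}b=\pi^{-1}(\varphi_0*\kappa)(t)$. For $0\le t\le R$,~\eqref{eq:kappa} gives
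$$|\xi^\top e^{-Jt}b-\varphi_0(t)|\le n^{-0.49}\|\varphi_0\|_1+\int_{|r|>R}|\varphi_0(r)|\,dr\le n^{-0.4}.$$
The lemma follows with $\varphi(t):=e^{-at}\varphi_0(t)$.
\end{proof}

\subsubsection{A large decrease of the state is unlikely}

\begin{lemma}\label{lem:stage}
Assume~\eqref{eq:tau}, $0<h\le n^{-5}$, and $2\sigma^2h\ge1+\epsilon/2$. Let $x_0$ be an $\cF_0$-measurable unit vector. Let $S$ be the first $k$ with $\|x_{k\tau}\|\notin(1/R,R)$, or $N$ if there is no such $k\le N$. Then, uniformly over sampled laws, the event $\cB:=\{\|x_{S\tau}\|\le1/R\}$ has probability $o(1)$.
\end{lemma}

\begin{proof}
Switch off the input at time $S\tau$. Integrals without limits are over $[0,S\tau]$. We have $\beta^2\le2h$ and $\chi\le2$, so Lemma~\ref{lem:peaks} applies to the functions of Lemma~\ref{lem:test}.

Let $\Theta:=\{2^iR^{-1/2}:i\in\N_0\}\cap(0,R^3]$, a set of at most $CL$ levels. For each $\theta\in\Theta$, define the truncated input $\tilde v:=v\min\{1,\theta/\nu_k\}$ on $I_k$, which is again a sampled law, and the process
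$$dz_t=-A^\top z_t\,dt+b\,\tilde v\,dw_t,\qquad z_0=0.$$
Set $\zeta_t:=b^\top z_t$, $y_t:=b^\top x_t$, $\bar\nu:=\max\{\theta,\max_k\nu_k\}$, and
$$Q=Q(\theta):=\int\tilde v^2dt,\qquad D:=\int v\tilde v\,dt,\qquad V:=\int v^2dt.$$
Since $|\tilde v|\le|v|\le(\bar\nu/\theta)|\tilde v|$ and $\tau\le1$,
\begin{equation}\label{eq:QDV}
Q\le D\le\frac{\bar\nu}\theta Q,\qquad V\le\frac{\bar\nu}\theta D,\qquad\int|v-\tilde v|\,dt\le\sum_k(\nu_k-\theta)_+\le\frac D\theta.
\end{equation}
We discard three events of probability $o(1)$, and then show that no remaining trajectory belongs to $\cB$.

\smallskip\noindent{\it Step 1: The exceptional events.}
First, apply Lemma~\ref{lem:smallball} to $b^\top e^{-A\tau}x_{(k+1)\tau}$, using $e^{-at}\kappa(t)\ge1/2$ on $I_0$. Outside an event of probability $CN/R$, we have $\nu_k\le R\|x_{(k+1)\tau}\|$ for all $k<S$. On $\cB$, this gives $\nu_k\le R^2$ and $V\le R^5$.

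Second, for each level in $\Theta$, consider the first index $k$, if any, at which $\nu_k$ reaches that level. It is a stopping time. By Lemma~\ref{lem:peaks}, outside an event of probability $CLn^{-1/80}$, we have $\Xi_k\le n^{0.05}$ at all these indices. Consecutive levels differ by a factor of $2$, so on $\cB$,
\begin{equation}\label{eq:peak}
\max_k\nu_k\le\max\{R^{-1/2},\,2n^{0.05}\cE\}.
\end{equation}

Third, we use the exponential inequality for a continuous local martingale $X$ with $X_0=0$~\cite[Ch.~IV]{RY}: the probability that $|X_t|\ge\lambda$ and $\langle X\rangle_t\le s^2$ for some $t$ is at most $2e^{-\lambda^2/(2s^2)}$. Take $s=2^i/R$ and $\lambda=Ls/2$. Outside an event of probability $CLe^{-L^2/8}$,
\begin{equation}\label{eq:mart}
|X_t|\le L\big(\langle X\rangle_t^{1/2}+R^{-1}\big)\quad\mbox{for all $t$ with }\langle X\rangle_t\le R^{20}.
\end{equation}
We impose~\eqref{eq:mart} on every stochastic integral estimated below, for all $\theta\in\Theta$, all $k<N$, and all $t'$ in a grid of mesh $R^{-5}$ covering $[0,N\tau]$. This is a family of fewer than $R^{10}$ local martingales, fixed in advance, so the total exceptional probability is $o(1)$. All quadratic variations that occur below are less than $R^{20}$.

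Fix a trajectory in $\cB$ outside the three events. Let $\theta$ be the smallest level in $\Theta$ with $Q(\theta)\le M\theta^2$. It exists because $V\le R^5$.

\smallskip\noindent{\it Step 2: The input is spread out.}
We show that
\begin{equation}\label{eq:spread}
\bar\nu\le n^{0.2}\theta\qquad\mbox{and}\qquad Q\ge M\theta^2/4.
\end{equation}
Since $2h\int_0^\infty f^2dt=\xi^\top P\xi$, we have $\beta\|f-\varphi\|_{\mathrm L^2[2\tau,\infty)}\le Cn^{0.01}$. In~\eqref{eq:residual}, write $d\eta=\beta\tilde v\,dt+\beta(v-\tilde v)dt+v\,dw$. By~\eqref{eq:QDV}, $D/\theta\le M\bar\nu$ and $V\le M\bar\nu^2$. Hence
\begin{align*}
\cE&\le n^{0.01}R^{-1}+Cn^{0.01}\sqrt Q+n^{-0.4}M\bar\nu+L\big(n^{-0.4}\sqrt V+R^{-1}\big)\\
&\le Cn^{0.135}\theta+Cn^{-0.15}\bar\nu.
\end{align*}
Substituting in~\eqref{eq:peak} and absorbing the term in $\bar\nu$ proves the first inequality in~\eqref{eq:spread}. In particular, $V\le n\theta^2$.

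Next, $x_0^\top e^{-AS\tau}x_{S\tau}=1+\int x_0^\top e^{-At}b\,d\eta_t$, and so
$$1-R^{-1}\le\big(\beta\sqrt{N\tau}+L\big)\sqrt n\,\theta+LR^{-1}.$$
This excludes $\theta=R^{-1/2}$. By minimality of $\theta$, we get $Q(\theta)\ge Q(\theta/2)>M\theta^2/4$.

\smallskip\noindent{\it Step 3: Bounds on $\zeta$ and $y$.}
Each interval $I_k$ carries mass at most $\theta^2$ under the measure $\tilde v^2dt$. By~\eqref{eq:kappa}, for $0\le t\le R$,
\begin{equation}\label{eq:schur}
\int|\kappa(t-s)|\,\tilde v(s)^2ds\le C\theta^2\frac{\log N}{\tau}+n^{-0.49}M\theta^2\le CL^2\theta^2.
\end{equation}
Let $t\le S\tau$, and let $t'\ge t$ be the next grid point. For a unit vector $e$, the number $e^\top e^{-A^\top(t'-t)}z_t$ is the value at time $t$ of the martingale $\int_0^\cdot e^\top e^{-A^\top(t'-s)}b\,\tilde v\,dw_s$. Its quadratic variation at that time is at most $Q$. For $e=b$, it is at most $CL^2\theta^2$, by~\eqref{eq:schur}. Taking for $e$ first the coordinate vectors and then $b$, we obtain
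\begin{equation}\label{eq:z}
\|z_t\|\le n\theta,\qquad|\zeta_t|\le CL^2\theta+CR^{-5}\|z_t\|\le CL^2\theta.
\end{equation}

To estimate $y$, solve the state equation backward from $S\tau$:
$$y_t=b^\top e^{-A(S\tau-t)}x_{S\tau}-(\mathcal Tv)(t)-b^\top U_t,$$
where
$$(\mathcal Tv)(t):=\beta\int_t^\infty b^\top e^{-A(s-t)}b\,v(s)\,ds,\qquad U_t:=e^{At}\int_t^{S\tau}e^{-As}b\,v\,dw_s.$$
The first term has modulus at most $1/R\le\theta$.

For the second term, regard $\mathcal T$ as an operator from $\mathrm L^2([0,\infty),ds)$ to $\mathrm L^2(\tilde v^2dt)$. The kernel of $\mathcal T\mathcal T^*$ is $\frac{\beta^2}{2h}b^\top e^{-A|t-s|}Pb$, whose modulus is at most $|\kappa(t-s)|+2n^{-2}$ by~\eqref{eq:P}. The Schur test and~\eqref{eq:schur} give $\|\mathcal T\|^2\le CL^2\theta^2$.

For the third term, let $t'\le t$ be the preceding grid point. Then $e^\top e^{-A(t-t')}U_t$ is an increment of the local martingale $\int_{t'}^\cdot e^\top e^{-A(s-t')}b\,v\,dw_s$. The coordinate vectors give $\|U_t\|\le R^4$. Taking $e=b$, and using $|t-t'|\le R^{-5}$ and the Lipschitz property of $\kappa$, we get
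$$|b^\top U_t|\le2L\Big(\int\kappa(s-t)^2v(s)^2ds\Big)^{1/2}+\theta.$$
Square this, integrate against $\tilde v^2dt$, and use Fubini's theorem with~\eqref{eq:schur} and $|\kappa|\le1$. Together, the three terms give
\begin{equation}\label{eq:y}
\int y^2\tilde v^2dt\le CL^4\theta^2V.
\end{equation}

\smallskip\noindent{\it Step 4: The energy balance.}
By It\^o's formula and the Lyapunov equation for $P$,
$$0\le z_{S\tau}^\top Pz_{S\tau}=-2h\int\zeta^2dt+(b^\top Pb)\,Q+2\int z^\top Pb\,\tilde v\,dw.$$
By~\eqref{eq:P} and~\eqref{eq:z}, $|z_t^\top Pb|\le CL^2\theta$. So the last term is at most $CL^3\theta\sqrt Q+2L/R$. This is $o(Q)$, by~\eqref{eq:spread} and $1/R\le\theta^2$. Hence
\begin{equation}\label{eq:energy}
2h\int\zeta^2dt\le(1+o(1))\,Q.
\end{equation}
A second application of It\^o's formula, with $\|b\|=1$, gives
\begin{equation}\label{eq:pairing}
D=z_{S\tau}^\top x_{S\tau}-\int(\zeta v+y\tilde v)\,dw-\beta\int\zeta(v-\tilde v)\,dt-\beta\int\zeta\tilde v\,dt.
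\end{equation}
We bound the moduli of the four terms on the right, recalling that $D\ge Q\ge n^{1/4}\theta^2/4$.
\begin{itemize}
\item The first is at most $n\theta/R=o(D)$.
\item By~\eqref{eq:z} and~\eqref{eq:y}, the second is at most $CL^3\theta\sqrt V+L/R$. By~\eqref{eq:QDV} and~\eqref{eq:spread}, $V\le n^{0.2}D$. So this term is at most $CL^3n^{-0.025}D=o(D)$.
\item By~\eqref{eq:QDV} and~\eqref{eq:z}, the third is at most $C\beta L^2D=o(D)$.
\item By~\eqref{eq:energy}, the fourth is at most $(1+o(1))(2\sigma^2h)^{-1/2}Q$.
\end{itemize}
Thus~\eqref{eq:pairing} yields $D\le\big((1+\epsilon/2)^{-1/2}+o(1)\big)D$. Since $D>0$, this is impossible for large~$n$.
\end{proof}

\subsubsection{Proof of item~2}
Let $h':=h/(1+\epsilon/3)$ and $\gamma:=(h-h')/n$. The process $x'_t:=e^{-\gamma t}x_t/\|x_0\|$ solves~\eqref{eq:system} for the plant~\eqref{eq:bank} with $h'$ in place of $h$, and $2\sigma^2h'\ge1+\epsilon/2$. Let $S$ and $\cB$ be given by Lemma~\ref{lem:stage} for $x'$, and call $[0,S\tau]$ a {\it stage}. Define
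$$\Gamma:=\min\big\{L,\ \log(\|x_{S\tau}\|/\|x_0\|)\big\}.$$
Outside $\cB$, either $\|x'_{S\tau}\|\ge R$, or $S=N$ and $\|x'_{N\tau}\|>1/R$. The lower bound on $h$ gives $\gamma N\tau\ge2L$, so $\Gamma=L$ in both cases.

On every trajectory, $\Gamma\ge-L-H$, where $H:=\max_{k<N}\log^+(\|x_{k\tau}\|/\|x_{(k+1)\tau}\|)$. Apply Lemma~\ref{lem:smallball} to the component of $e^{-A\tau}x_{(k+1)\tau}$ along $x_{k\tau}$. It shows that the sampled states are almost surely nonzero and that $\bP(H>s)\le CNe^{-s}$. Consequently $\bE[(L-\Gamma)^2]\le CL^2$, and the Cauchy--Schwarz inequality gives
$$\bE[\Gamma]\ge L-CL\,\bP(\cB)^{1/2}\ge L/2.$$
Both bounds also hold conditionally on $\cF_0$, because conditioning on an event in $\cF_0$ preserves all the hypotheses.

Start a new stage whenever one ends. The resulting variables $\Gamma_1,\Gamma_2,\ldots$ have conditional means at least $L/2$ and bounded second moments. By the strong law for martingale differences,
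$$\liminf_{i\to\infty}\frac{\Gamma_1+\cdots+\Gamma_i}{i}\ge\frac L2\quad\mbox{almost surely}.$$
After $i$ stages, $\log\|x\|$ has increased by at least $\Gamma_1+\cdots+\Gamma_i$. Each stage lasts at most $N$ periods, and at sampling instants before its end, the norm exceeds $1/R$ times its value at the start of the stage. Therefore
$$\liminf_{k\to\infty}\frac1k\log\|x_{k\tau}\|\ge\frac L{2N}>0\quad\mbox{almost surely}.$$
This proves item~2 with $c=1/(200\Lambda)$. \hfill\qed

\end{document}
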